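# Global and Linear Convergence of Low-Rank Semidefinite Programming with Robust Loss Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Learning a positive semi-definite matrix from corrupted data calls for a robust loss, and a low-rank factorization makes the problem both nonsmooth and nonconvex. Yao, Yang, Hu and Kwok proposed an inexact majorization-minimization algorithm for it and showed that its limit points are critical. We strengthen this theorem in two ways. First, under the same assumptions, occasional summable perturbations make the algorithm converge almost surely to the global minimum. This holds on every instance and from every starting point once the rank is at least $\min\{m,n\}$, where $m$ counts the observations and $n$ is the matrix size. The threshold is sharp, and no constraint qualification or active manifold is needed. Second, for every cost matrix, measurement operator and rank, an error bound holds at all critical points for almost every observation vector. The original algorithm then converges linearly when its tolerances decay geometrically, and the perturbed one converges linearly to a local minimizer. Both results have counterparts for nonconvex losses.

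## 1 Introduction

Matrix completion, kernel learning and several embedding methods fit a positive semi-definite (PSD) matrix $Z\in\mathbb R^{n\times n}$ to linear observations $t_1,\dots,t_m$. When some observations are outliers, a natural model is the convex semidefinite program (SDP)

$$\min_{Z\succeq0}\ F(Z)\equiv\sum_{\tau=1}^m|\operatorname{tr}(Q_\tau Z)-t_\tau|+\frac\gamma2\operatorname{tr}(AZ)+\frac\lambda2\operatorname{tr}(Z),\tag{1}$$

where $A$ and the $Q_\tau$ are symmetric and $\gamma,\lambda>0$. The Burer–Monteiro factorization [2] removes the cone constraint and gives

$$\min_{X\in\mathbb R^{n\times r}}\ R(X)\equiv F(XX^\top).\tag{2}$$

Yao et al. [1] solve (2) with SDP-RL, a majorization-minimization (MM) algorithm whose $k$th convex subproblem is solved to a tolerance $\epsilon_k$. Their main theorem assumes that $R$ is coercive and $\sum_k\epsilon_k<\infty$. It concludes that the iterates are bounded and that their limit points are critical.

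This leaves the quality of the limit open. The point $X=0$ is critical on every instance, and exact MM steps never leave it. The theorem also gives no rate. Later work on both questions relies on regularity conditions that can fail for (2), as Section 2 explains. Our contributions are as follows.

- **Global optimality on every instance.** We perturb SDP-RL whenever it stalls. If $r\ge\min\{m,n\}$, the objective converges almost surely to the minimum of (1). For almost every $A$, a rank of about $\sqrt{2m}$ suffices (Theorem 1).
- **A linear rate at every rank.** For all $A$, $Q_\tau$ and $r$, and almost every $t$, we prove an error bound at every critical point. It yields linear convergence of the unmodified SDP-RL with geometric tolerances. With perturbations, the limit is a local minimizer (Theorem 2).
- **Tightness.** Neither rank threshold can be lowered, and the linear rate can fail for exceptional $t$ (Proposition 6).
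- **Nonconvex losses.** The analysis extends to the four nonconvex losses listed in [1] (Theorem 3).

All proofs are in the Appendix.

**Notations.** We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the Euclidean or Frobenius inner product and norm. Let

$$C=\tfrac12(\gamma A+\lambda I),\qquad Q(y)=\sum_\tau y_\tau Q_\tau,\qquad S(y)=C+Q(y).$$

The measurement map is $\mathcal Q(Z)=(\operatorname{tr}(Q_\tau Z))_\tau$, and the residual is $e(X)=\mathcal Q(XX^\top)-t$. The critical set is $\mathcal X=\{X:0\in\partial R(X)\}$, and $\mathcal Z=\{XX^\top:X\in\mathcal X\}$. For symmetric $M$, the spectral positive part, absolute value and pseudoinverse are $M_+$, $|M|$ and $M^\dagger$.

## 2 Related Works

### 2.1 Convergence Rates of MM

With the $\ell_1$-loss, SDP-RL is a prox-linear method in a fixed metric. For such methods, the smallest of the first $k$ steps has length $O(k^{-1/2})$, also with sufficiently accurate inexact solves [11]. The Kurdyka–Łojasiewicz inequality gives convergence of the whole sequence for related schemes, at a rate set by an exponent that is generally unknown [12], [13].

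Linear convergence follows from an error bound [14]. For robust low-rank recovery, such bounds hold near the true solution under restricted isometry conditions and at the exact rank [15]. For overparameterized linear SDPs, Ding [16] showed that quadratic growth at a maximum-rank solution is equivalent to strict complementarity.

Generic regularity of composite problems was established by Drusvyatskiy, Ioffe and Lewis [17]. Like them, we use Sard's theorem. Their perturbation, however, includes a linear term in $X$, which takes (2) outside the class of factorized SDPs. We vary only $t$. Critical points then need not be isolated, and strict complementarity can still fail.

### 2.2 Escaping Nonsmooth Saddle Points

Proximal and subgradient methods avoid strict saddles that lie on an active manifold [18]–[20]. This is a manifold along which the objective is smooth and off which subgradients stay away from zero. Problem (2) need not have one (Section 5).

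Perturbing only when progress stalls is an idea of Jin et al. [21], used for Moreau envelopes in [22]. We adopt it, with an analysis that needs no second-order smoothness.

### 2.3 Low-Rank Factorization of SDPs

Consider a linear SDP with $m$ constraints and $r(r+1)/2>m$. Burer and Monteiro [3] showed that a nonglobal local minimizer must lie in a face on which the objective is constant. For generic costs, second-order critical points are optimal [5], [6], although a constraint qualification is needed to know that local minimizers are such points. Polynomial-time guarantees are available after randomly perturbing the data [7].

The threshold $r(r+3)/2>m$ appears in the face-dimension criterion of [5] and in the counterexamples of [8]. In the worst case, nonglobal local minimizers persist at ranks linear in $m$ [9]; see also [10]. Our Proposition 3 builds on the arguments of [3] and [5]. It adds a quadratic rate of descent that is uniform over nearby critical points and needs no constraint qualification.

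## 3 SDP Learning with $\ell_1$-Loss

### 3.1 Optimization Algorithm

#### 3.1.1 The Convex Surrogate

Let $B=\sum_\tau|Q_\tau|+\frac12(\lambda I+\gamma A_+)$. The surrogate of [1] is

$$H(V;X)=R(X)+2\langle CX,V\rangle+\langle V,BV\rangle+\sum_\tau w_\tau\big(|e_\tau(X)+2\langle Q_\tau X,V\rangle|-|e_\tau(X)|\big),\tag{3}$$

where $w_\tau=1$ for the $\ell_1$-loss. SDP-RL sets $X_{k+1}=X_k+\tilde X_k$, where

$$H(\tilde X_k;X_k)\le\min_VH(V;X_k)+\epsilon_k.\tag{4}$$

In [1], condition (4) is enforced through the duality gap of an ADMM solver. Any solver may be used here.

Denote the exact step by $D(X)=\arg\min_VH(V;X)$. Put $T(X)=X+D(X)$ and $U(X)=R(T(X))$. The next inequality is of the kind used in model-based minimization [23]. It shows that one MM step turns a displacement into a quadratic change in the objective, although $R$ is nonsmooth.

**Lemma 1.** *On every bounded set there are $c,L>0$ such that, for all $X,Y$ in that set,*

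$$U(X)+c\|D(X)\|^2\le R(Y)+L\|Y-X\|^2.\tag{5}$$

#### 3.1.2 Complete Algorithm

Algorithm 1 follows SDP-RL until the step becomes small. It then records the iterate and perturbs it. The entries of each $G_j$ are independent standard normal variables, drawn independently of the past.

> **Algorithm 1: Perturbed SDP-RL.**
>
> 1. Choose any $X_1$ and set $j=1$.
> 2. For $k=1,2,\dots$, obtain $\tilde X_k$ satisfying (4), and then:
>    - If $\|\tilde X_k\|^2+\sum_{i\ge k}\epsilon_i>2^{-2^j}$, set $X_{k+1}=X_k+\tilde X_k$.
>    - Otherwise, output $\hat X_j=X_k$, set $X_{k+1}=X_k+2^{-j}G_j$, and increase $j$ by one.

The perturbations have finite total length almost surely, and they are never tested against the objective. Each run therefore still satisfies (4), with larger random tolerances that remain summable.

### 3.2 Convergence Analysis

We keep the two assumptions of [1].

**Assumption 1.** $R(X)\to\infty$ as $\|X\|\to\infty$.

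**Assumption 2.** $\epsilon_k\ge0$ and $\sum_k\epsilon_k<\infty$.

Assumption 1 does not depend on $t$. Since $B\succeq\frac\lambda2I$, condition (4) gives $\|\tilde X_k-D(X_k)\|^2\le2\epsilon_k/\lambda$. The next proposition thus recovers the conclusion of [1] assuming only $\epsilon_k\to0$. Its proof uses a level-crossing argument from stochastic approximation [24].

**Proposition 1.** *Under Assumption 1, $\mathcal X$ is compact and $R(\mathcal X)$ is finite. Suppose that $X_{k+1}=T(X_k)+E_k$ with $E_k\to0$. Then $\{X_k\}$ is bounded, $\operatorname{dist}(X_k,\mathcal X)\to0$, and $R(X_k)$ converges to a critical value.*

**Definition 1.** A point $\bar X\in\mathcal X$ is *unstable* if there are $c,s_0>0$ with the following property. For every $X\in\mathcal X$ near $\bar X$ and every $s\in(0,s_0]$, some $Y$ satisfies $\|Y-X\|\le s$ and $R(Y)\le R(X)-cs^2$.

**Proposition 2.** *Under Assumptions 1 and 2, Algorithm 1 almost surely produces infinitely many outputs, and no limit point of $\{\hat X_j\}$ is unstable.*

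**Proposition 3.** *Let Assumption 1 hold, and let $\bar X\in\mathcal X$ be such that $\bar X\bar X^\top$ does not solve (1). Then $\bar X$ is unstable if $r\ge\min\{m,n\}$. The same holds if $r(r+3)/2>m$ and $\bar X\bar X^\top$ is isolated in $\mathcal Z$.*

Combining these gives the first main result.

**Theorem 1.** *Let Assumptions 1 and 2 hold, and suppose that either*

- *(a) $r\ge\min\{m,n\}$; or*
- *(b) $r(r+3)/2>m$ and $\mathcal Z$ is finite.*

*Then, from every $X_1$, the iterates of Algorithm 1 are almost surely bounded and satisfy*

$$R(X_k)\to\min_{Z\succeq0}F(Z).$$

*Moreover, for all $\{Q_\tau\}$ and $t$, the set $\mathcal Z$ is finite for almost every $A$ satisfying Assumption 1.*

### 3.3 Convergence Rate

We now allow any rank $r\ge1$. Fix $A$, $\{Q_\tau\}$, $\gamma$ and $\lambda$ so that Assumption 1 holds.

**Proposition 4.** *For almost every $t\in\mathbb R^m$, on every bounded set there is $L$ such that*

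$$\operatorname{dist}(X,\mathcal X)\le L\|D(X)\|.$$

**Proposition 5.** *For almost every $t\in\mathbb R^m$, each critical point of $R$ is either a local minimizer or unstable.*

**Theorem 2.** *For almost every $t\in\mathbb R^m$ there is $q\in(0,1)$ such that the following hold from every $X_1$.*

*(i) For every run of the unmodified SDP-RL with $\epsilon_k\to0$, the limit $v=\lim_kR(X_k)$ satisfies*

$$\operatorname{dist}(X_k,\mathcal X)^2+|R(X_k)-v|=O\Big(q^k+\sum_{i\ge1}q^{|k-i|}\epsilon_i\Big).\tag{6}$$

*If $\sum_k\sqrt{\epsilon_k}<\infty$, then $\{X_k\}$ converges. If $\epsilon_k=O(\theta^k)$ for some $\theta\in(0,1)$, it converges R-linearly.*

*(ii) Run Algorithm 1 with $\epsilon_k=O(\theta^k)$. Almost surely, $\{X_k\}$ converges to a local minimizer of $R$. For all large $k$, the latest output after $k$ iterations is within $e^{-ck}$ of a local minimizer. Here $c>0$ depends only on the problem and $\theta$.*

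**Corollary 1.** *If $r\ge n$ or $r(r+3)/2>m$, the local minimizers in Theorem 2(ii) give solutions of (1).*

**Remark 1.** For $\epsilon_k=c_0/k^{b_0}$, the schedule used in [1], the right side of (6) is $O(k^{-b_0})$. This holds for every $b_0>0$.

### 3.4 Tightness

The first two examples below are in the spirit of the constructions in [8] and [10].

**Proposition 6.** *Let $\epsilon_k=0$. For each $r\ge1$, Algorithm 1 started at a suitable point converges to a nonoptimal value with positive probability on*

- *(i) an instance with $m=n=r+1$;*
- *(ii) instances with $m=r(r+3)/2$, for an open set of matrices $A$.*

*There is also an instance on which SDP-RL approaches a global minimizer, but not linearly. All these instances satisfy Assumption 1.*

## 4 SDP Learning using Nonconvex Loss

We now replace each term $|\operatorname{tr}(Q_\tau Z)-t_\tau|$ in (1) by $\phi(|\operatorname{tr}(Q_\tau Z)-t_\tau|)$, keeping the symbols $F$ and $R$.

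**Assumption 3.** The function $\phi$ is $C^1$, concave and nondecreasing on $[0,\infty)$, with $\phi(0)=0$ and $\phi'(0)=1$. The half-line splits into finitely many closed intervals. On each one, $\phi$ is either affine or the restriction of an analytic function with negative second derivative.

After rescaling the objective, this covers the Geman, Laplace, log-sum and leaky-MCP losses. Let $\eta=\inf\phi'$.

**Assumption 4.** There is $\mu>0$ such that $\langle C,XX^\top\rangle+\eta\|\mathcal Q(XX^\top)\|_1\ge\mu\|X\|^2$ for all $X\in\mathbb R^{n\times r}$.

By homogeneity, Assumption 4 is equivalent to coercivity whenever $\phi(a)-\eta a$ is bounded. This includes the $\ell_1$, Geman, Laplace and leaky-MCP losses. For the log-sum loss it means $C\succ0$, which is slightly stronger than coercivity.

### 4.1 Convex Surrogate

As in [1], the surrogate is (3) with weights $w_\tau=\phi'(|e_\tau(X)|)$. These weights also define a convex majorant of $F$ on the whole PSD cone:

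$$F_X(Z)=R(X)+\langle C,Z-XX^\top\rangle+\sum_\tau w_\tau\big(|\operatorname{tr}(Q_\tau Z)-t_\tau|-|e_\tau(X)|\big).$$

**Definition 2.** The matrix $XX^\top$ is *stationary on the PSD cone* if it minimizes $F_X$ over all $Z\succeq0$.

Equivalently, $F$ has a nonnegative directional derivative from $XX^\top$ towards every PSD matrix, of any rank. For the $\ell_1$-loss, $F_X=F$ and this is global optimality.

### 4.2 Convergence Analysis

**Theorem 3.** *Under Assumptions 3 and 4, Lemma 1, Propositions 1, 2 and 4, Theorem 2(i), and the last sentence of Theorem 1 remain valid. In addition:*

*(i) Let Assumption 2 and either (a) or (b) of Theorem 1 hold. Almost surely, $\bar X\bar X^\top$ is stationary on the PSD cone for every limit point $\bar X$ of the outputs of Algorithm 1.*

*(ii) Suppose that $\phi$ is analytic with $\phi''<0$ on all of $[0,\infty)$, as for the Geman, Laplace and log-sum losses. Then Proposition 5 and Theorem 2(ii) also remain valid.*

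## 5 Example Robust SDP Applications

### 5.1 PSD Matrix Completion

Here $A=0$ and each $Q_\tau$ selects an entry, so results for generic costs or generic measurements do not apply. In the data model of [1], each observation contains Gaussian noise in addition to possible outliers. The vector $t$ then has a density, and Theorem 2 applies with probability one. It places no condition on the sampling pattern, the fraction of outliers or the rank.

### 5.2 Nonparametric Kernel Learning

Here $t_\tau\in\{0,1\}$, and a cannot-link pair contributes $|x_i^\top x_j|$, where $x_i^\top$ is row $i$ of $X$. All subgradients tend to zero as $X\to0$, yet $R$ is nonsmooth in every neighborhood of $0$. So there is no active manifold at the starting point used in [1], and the results of Section 2.2 do not apply there. Theorem 1(a) does apply. Theorem 1(b) applies after an arbitrarily small generic change of $A$.

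## 6 Conclusion

We improved the criticality guarantee for SDP-RL to global optimality above sharp rank thresholds, and to linear convergence at every rank for almost all observations. The results are asymptotic. Their constants depend on the instance, and we do not bound the time needed to leave a saddle point. For nonconvex losses we do not claim global optimality.

## Appendix A: Proof

### A.1 Preliminaries

Except for Corollary 1 and Proposition 6, we work under Assumptions 3 and 4, which include the $\ell_1$-loss. The positive constants $c$ and $L$ may change from line to line. They depend only on the problem and on the bounded set or base point under discussion.

We use the following known results.

- **(K1)** A countable globally subanalytic set is finite. A locally Lipschitz, globally subanalytic function on an open ball has finitely many critical values [25]. If $f,g$ are continuous subanalytic functions on a compact subanalytic set and $g$ vanishes wherever $f$ does, then $|g|\le L|f|^a$ for some $a>0$ [26].
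- **(K2)** (Barvinok–Pataki bound [4].) If a linear function attains its minimum over the PSD matrices satisfying $p$ linear equations, it does so at a matrix whose rank $\rho$ satisfies $\rho(\rho+1)/2\le p$.
- **(K3)** For $Z,Z'\succeq0$, the quantity $\|Z^{1/2}-Z'^{1/2}\|^2$ is at most the nuclear norm of $Z-Z'$ [27].
- **(K4)** A semialgebraic set is a finite disjoint union of smooth semialgebraic manifolds. The critical values of a smooth map form a null set. Adding almost any linear function to a smooth function on a submanifold makes all its critical points nondegenerate [28].
- **(K5)** For a filtration $(\mathcal F_j)$ and events $\mathcal E_j\in\mathcal F_{j+1}$, almost surely $\sum_j\Pr(\mathcal E_j\mid\mathcal F_j)=\infty$ implies that infinitely many $\mathcal E_j$ occur [29, §12.15].

Consider the closed set

$$\mathcal G=\{(z,y)\in\mathbb R^2:y\in\phi'(|z|)\,\partial|z|\}.$$

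The function $\phi(|z|)-|z|$ is $C^1$. By the chain rule, $X$ is critical exactly when it has a *multiplier* $y$ with

$$S(y)X=0,\qquad(e_\tau(X),y_\tau)\in\mathcal G\quad\text{for all }\tau.\tag{7}$$

The optimality condition for (3) is

$$BD(X)=-S(y)X,\qquad y_\tau\in w_\tau\,\partial|z_\tau|,\qquad z=e(X)+2\mathcal Q(D(X)X^\top).\tag{8}$$

In both conditions $|y_\tau|\le1$. Hence $\mathcal X=\{X:D(X)=0\}$, and $\|D(X)\|\le L\|X\|$ globally. The map $D$ is continuous, because $H$ is continuous and uniformly strongly convex in $V$. On every ball, $R$ and $D$ are globally subanalytic.

### A.2 Lemma 1

We have

$$e_\tau(X+V)=e_\tau(X)+2\langle Q_\tau X,V\rangle+\langle V,Q_\tau V\rangle,$$

and $|\langle V,Q_\tau V\rangle|\le\langle V,|Q_\tau|V\rangle$. It follows that, on bounded sets,

$$R(X+V)\le H(V;X)\le R(X+V)+L\|V\|^2.\tag{9}$$

The first inequality uses concavity of $\phi$, $0\le w_\tau\le1$ and $B\succeq C+\sum_\tau|Q_\tau|$, and it holds globally. The second uses local Lipschitz continuity of $\phi'$.

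Strong convexity of $H$ now gives

$$U(X)+\tfrac\lambda2\|Y-T(X)\|^2\le H(Y-X;X)\le R(Y)+L\|Y-X\|^2.$$

Since $\|D(X)\|^2\le2\|Y-T(X)\|^2+2\|Y-X\|^2$, inequality (5) follows. ∎

For $\bar X\in\mathcal X$, applying (5) to the pairs $(X,\bar X)$ and $(\bar X,T(X))$ also gives

$$|U(X)-R(\bar X)|\le L\big(\|X-\bar X\|^2+\|D(X)\|^2\big).\tag{10}$$

### A.3 Proposition 1

**Boundedness.** For $V=-sX$ with $0<s\le\frac12$, the linearized residual in (3) is $(1-2s)e(X)-2st$. Since $\eta\le w_\tau\le1$, Assumption 4 gives

$$H(-sX;X)\le R(X)-(2s\mu-s^2\|B\|)\|X\|^2+4s\|t\|_1.$$

Fixing a small $s$, we obtain $U(X)\le R(X)-c\|X\|^2+L$ globally. Thus $\mathcal X$ is compact, and $R(\mathcal X)$ is finite by (K1).

For $\|E\|\le1$ we have $R(T(X)+E)\le U(X)+L(1+\|X\|)$. Also,

$$\mu\|X\|^2-L\le R(X)\le L(1+\|X\|^2).$$

For large $k$ these bounds give $R(X_{k+1})\le(1-c)R(X_k)+L$ with $c\in(0,1)$. The iterates therefore eventually stay in a closed ball $\Omega$ that depends only on the problem.

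**Convergence of values.** Write $U_k=U(X_k)$ and $d_k=\|D(X_k)\|$. For large $k$, inequality (5) with $Y=T(X_{k-1})$ gives

$$U_k+cd_k^2\le U_{k-1}+L\|E_{k-1}\|^2.\tag{11}$$

Suppose that $\liminf U_k<\limsup U_k$. Choose an interval $[a,b]$, with $a<b$, that lies strictly between these limits and contains no critical value. By compactness, $\|D\|$ is bounded away from zero on $\{X\in\Omega:U(X)\in[a,b]\}$.

For large $k$, (11) then shows that $U_k\in[a,b]$ implies $U_k<U_{k-1}$. It also gives $U_k<U_{k-1}+b-a$. So $U_{k-1}<a$ forces $U_k<a$, contradicting the choice of $[a,b]$.

Hence $U_k$ converges, and (11) gives $d_k\to0$. The remaining claims follow by continuity. ∎

### A.4 Proposition 2

Almost surely $2^{-j}G_j\to0$, so $E_k=X_{k+1}-T(X_k)\to0$ and Proposition 1 applies. In particular $\tilde X_k\to0$, so there are infinitely many outputs. Let $k_j$ be the time of the $j$th output, $\sigma_j=2^{-j}$ and $v=\lim U_k$.

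By the output test and (K1),

$$\|D(\hat X_j)\|=o(\sigma_j),\qquad\operatorname{dist}(\hat X_j,\mathcal X)=o(\sigma_j).$$

For large $j$, a nearest critical point has value $v$. Thus (10) gives $U(\hat X_j)=v+o(\sigma_j^2)$. Summing (11) between consecutive outputs gives

$$U(\hat X_{j+1})\le U(\hat X_j+\sigma_jG_j)+L\sum_{i>k_j}\epsilon_i,$$

and the last sum is $o(\sigma_j^2)$. Therefore the events

$$\mathcal E_j=\{U(\hat X_j+\sigma_jG_j)\le U(\hat X_j)-\sigma_j^2\}$$

almost surely occur only finitely often.

Now take a sample path on which a subsequence of $\{\hat X_j\}$ tends to an unstable point. For large $j$ in this subsequence, apply Definition 1 at a critical point nearest to $\hat X_j$, with $s=K\sigma_j$ for a constant $K$. This gives $Y$ with

$$\|Y-\hat X_j\|\le(K+1)\sigma_j,\qquad R(Y)\le v-cK^2\sigma_j^2.$$

Fix $K$ large. By (5), every $X'$ with $\|X'-Y\|\le\sigma_j$ then satisfies

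$$U(X')\le v-2\sigma_j^2\le U(\hat X_j)-\sigma_j^2.$$

Given the history before $G_j$ is drawn, the probability of $\mathcal E_j$ is thus at least the Gaussian measure of a unit ball whose center has norm $K+1$. The conditional probabilities have infinite sum on this path. By (K5), such paths form a null set. ∎

### A.5 Proposition 3

We prove the claim whenever $\bar Z=\bar X\bar X^\top$ is not stationary on the PSD cone. There are then $Z'\succeq0$ and $c>0$ with $F_X(Z')\le R(X)-c$ for all $X$ near $\bar X$. Put

$$Z_s=(1-s^2)XX^\top+s^2Z'.$$

Convexity of $F_X$ gives $F(Z_s)\le R(X)-cs^2$. It therefore suffices to find, uniformly for critical $X$ near $\bar X$ and small $s$, a matrix $Y\in\mathbb R^{n\times r}$ with

$$\|Y-X\|\le Ls,\qquad\mathcal Q(YY^\top)=\mathcal Q(Z_s),\qquad\langle C,YY^\top\rangle\le\langle C,Z_s\rangle.\tag{12}$$

**Case 1: $r\ge n$.** Write $X=(XX^\top)^{1/2}O$ with $OO^\top=I$. By (K3), $Y=Z_s^{1/2}O$ satisfies (12).

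**Case 2: $r\ge m$.** By (7), $\langle C,XX^\top\rangle=-y^\top\mathcal Q(XX^\top)$. Assumption 4 then gives

$$\mu\|X\|^2\le2\|\mathcal Q(XX^\top)\|_1.$$

Hence there is $\delta\in(0,1)$, independent of the critical point $X$, such that

$$\|Y-X\|\le\delta\|X\|\quad\Longrightarrow\quad\|Y\|^2\le L\|\mathcal Q(YY^\top)\|.\tag{13}$$

Take $Y\ne0$ in this range and any $u\in\mathbb R^n$. Requiring $\mathcal Q(up^\top Y^\top)$ to be a multiple of $\mathcal Q(YY^\top)$ imposes $m-1<r$ linear equations on $p\in\mathbb R^r$. So there are a unit vector $p$ and a scalar $\alpha$ with

$$\mathcal Q(up^\top Y^\top)=\alpha\,\mathcal Q(YY^\top).$$

Changing the sign of $(p,\alpha)$ if necessary, we may assume $\langle CY,up^\top\rangle\le\alpha\langle C,YY^\top\rangle$.

Let $a=\sqrt{1+\alpha^2}-\alpha>0$ and $Y^+=aY+up^\top$. Since $a^2+2a\alpha=1$,

$$\mathcal Q(Y^+Y^{+\top})=\mathcal Q(YY^\top+uu^\top),\qquad\langle C,Y^+Y^{+\top}\rangle\le\langle C,YY^\top+uu^\top\rangle.$$

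By (13), $|\alpha|\|Y\|\le L\|u\|$. Together with $|a-1|\le2|\alpha|$, this gives $\|Y^+-Y\|\le L\|u\|$.

Start from $\sqrt{1-s^2}\,X$ and apply this step successively to the $n$ columns $u$ of $sZ'^{1/2}$. The total displacement is at most $L_1s$ for a constant $L_1$. If $L_1s\le\delta\|X\|$, induction shows that (13) applies at every step, and we obtain (12).

Otherwise $\|X\|\le Ls$, so $\operatorname{tr}Z_s\le Ls^2$. Minimize $\langle C,Z\rangle$ over the compact set

$$\{Z\succeq0:\mathcal Q(Z)=\mathcal Q(Z_s),\ \operatorname{tr}Z=\operatorname{tr}Z_s\}.$$

As $m+1<(r+1)(r+2)/2$, (K2) gives a minimizer $YY^\top$ with $Y\in\mathbb R^{n\times r}$. Since $\|Y\|\le Ls$, it satisfies (12).

**Case 3: $r(r+3)/2>m$ and $\bar Z$ is isolated in $\mathcal Z$.** Nearby critical points differ from $\bar X$ by an orthogonal factor, so we may take $X=\bar X$. Let $\Pi$ project onto the range of $\bar X$, and put $\Pi'=I-\Pi$.

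The map $\mathcal Q$ is injective on symmetric matrices $M=\Pi M\Pi$. Indeed, if $\mathcal Q(M)=0$, then $\bar Z+\varepsilon M$ is PSD for small $\varepsilon$ and has the same range and residuals as $\bar Z$. By (7) it lies in $\mathcal Z$, which forces $M=0$.

Consider the set of $Z\succeq0$ with

$$\mathcal Q(Z)=\mathcal Q(Z_s),\qquad\operatorname{tr}(\Pi'Z)=\operatorname{tr}(\Pi'Z_s).$$

Each such $Z$ satisfies $\|\Pi'Z\Pi'\|\le Ls^2$ and $\|\Pi Z\Pi'\|\le Ls\|Z\|^{1/2}$. Injectivity gives $\|Z-\bar Z\|\le Ls(1+\|Z\|^{1/2})$, and hence $\|Z-\bar Z\|\le Ls$. The set is therefore compact. By (K2), $\langle C,\cdot\rangle$ has a minimizer $Y_0Y_0^\top$ on it with $Y_0\in\mathbb R^{n\times r}$.

For small $s$, write $\Pi Y_0=(\Pi Y_0Y_0^\top\Pi)^{1/2}O_1$ and $\bar X=\bar Z^{1/2}O_2$, where $O_1O_1^\top=O_2O_2^\top=\Pi$. Choose an orthogonal $O$ with $O_1O=O_2$. On the range of $\Pi$, the matrix $\bar Z$ is positive definite, so the square root is Lipschitz near it. Since also $\|\Pi'Y_0\|\le Ls$, the matrix $Y=Y_0O$ satisfies (12). ∎

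### A.6 Theorem 1

By Proposition 1, almost surely the iterates are bounded and $R(X_k)$ converges. By Propositions 2 and 3, every limit point $\bar X$ of the outputs gives a matrix $\bar X\bar X^\top$ that is stationary on the PSD cone. For the $\ell_1$-loss, this means $\lim R(X_k)=\min F$.

It remains to show that $\mathcal Z$ is finite for almost every $A$. Partition the PSD cone into finitely many smooth manifolds $\mathcal M$, independently of $A$. Choose them so that on each one the rank is constant, and each residual is either constant or stays strictly between consecutive breakpoints of $\phi(|\cdot|)$. Then $F|_{\mathcal M}$ is smooth.

Let $X$ be critical with multiplier $y$, and let $XX^\top\in\mathcal M$. Since the rank is constant, every tangent vector has the form $M=VX^\top+XV^\top$. The derivative of $F|_{\mathcal M}$ along it is $\langle S(y),M\rangle=0$. So $XX^\top$ is a critical point of $F|_{\mathcal M}$.

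By (K4), for almost every $C$, and thus almost every $A$, these critical points are nondegenerate and hence countable. Finally, $\mathcal Z$ is globally subanalytic, so it is finite by (K1). ∎

### A.7 Proposition 4

**Step 1: The exceptional set.** Split $\mathcal G$ into finitely many pieces:

- corners, namely $(0,\pm1)$ and the points over the other breakpoints;
- open horizontal segments;
- the open vertical segment $z=g(y)\equiv0$, $|y|<1$;
- open curved arcs $z=g(y)$, on which $g'(y)=1/\phi''(|z|)$.

At a corner, let $g$ be the constant equal to its first coordinate.

A *pattern* assigns a piece to each index $\tau$. Let $J_{\rm c}$, $J_{\rm v}$ and $J_{\rm a}$ be the indices assigned to corners, the vertical segment and curved arcs. Let $J$ be their union. Vectors indexed by a subset of $\{1,\dots,m\}$ are extended by zero.

The vectors $y$ allowed by a pattern form a product of points and open intervals. Partition this product into finitely many smooth manifolds $\Gamma$ on which $S(y)$ has constant rank. For each $\Gamma$, the set

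$$\Sigma=\{(X,y):y\in\Gamma,\ S(y)X=0\}$$

is a smooth vector bundle over $\Gamma$. Define $\pi:\Sigma\to\mathbb R^J$ by

$$\pi_\tau(X,y)=\operatorname{tr}(X^\top Q_\tau X)-g_\tau(y_\tau).$$

By (K4), for almost every $t$, the vector $t_J$ is a regular value of each of these finitely many maps. Fix such a $t$ from now on.

**Step 2: Consequences of regularity.** Let $(\bar X,\bar y)$ satisfy (7). It determines a pattern and a manifold $\Gamma$, with $\pi(\bar X,\bar y)=t_J$. Put

$$S=S(\bar y),\qquad\mathcal K=\{W\in\mathbb R^{n\times r}:SW=0\},$$

$$\Lambda V=(2\langle Q_\tau\bar X,V\rangle)_{\tau\in J},\qquad\Theta=\operatorname{diag}(g'_\tau(\bar y_\tau))_{\tau\in J}.$$

Let $\mathcal T\subseteq\mathbb R^J$ be the tangent space of $\Gamma$ at $\bar y$. Its vectors vanish on $J_{\rm c}$. Differentiating $S(y)W(y)=0$ along a local section of $\Sigma$ gives

$$\langle W',Q(h)W\rangle=0\qquad(h\in\mathcal T,\ W,W'\in\mathcal K).\tag{14}$$

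In particular, $\Lambda\mathcal K\subseteq\mathcal T^\perp$.

The tangent vectors of $\Sigma$ at $(\bar X,\bar y)$ are $(W-S^\dagger Q(h)\bar X,\,h)$ with $W\in\mathcal K$ and $h\in\mathcal T$. The derivative of $\pi$ sends such a vector to

$$\Lambda W-\Lambda S^\dagger Q(h)\bar X-\Theta h.$$

This derivative is onto $\mathbb R^J$, while its rank is at most $\dim\Lambda\mathcal K+\dim\mathcal T$. Hence

$$\Lambda\mathcal K=\mathcal T^\perp.\tag{15}$$

Projecting the derivative onto $\mathcal T$ shows that

$$b(h,h')=\langle Q(h)\bar X,S^\dagger Q(h')\bar X\rangle+\tfrac12h^\top\Theta h'\quad\text{is nondegenerate on }\mathcal T.\tag{16}$$

Next consider $\Phi(X,y)=S(y)X$, with $y_\tau=\bar y_\tau$ fixed for $\tau\notin J$. Suppose that $SV+Q(h)\bar X=0$ for some $h\in\mathbb R^J$. Pairing with $\mathcal K$ gives $h\perp\Lambda\mathcal K$, so $h\in\mathcal T$ by (15). Thus $(V,h)$ is tangent to $\Sigma$.

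So $\Phi$ vanishes on $\Sigma$, and its derivative is injective on the normal space. Taylor expansion from the nearest point of $\Sigma$ gives, near $(\bar X,\bar y)$,

$$\operatorname{dist}((X,y),\Sigma)\le L\|S(y)X\|.\tag{17}$$

**Step 3: The error bound.** Suppose that the bound fails. Then some sequence $X\to\bar X$ has $\delta=\|D(X)\|\to0$ and $\operatorname{dist}(X,\mathcal X)/\delta\to\infty$.

In (8), replace $w_\tau$ by $\phi'(|z_\tau|)$, which changes $y$ by $O(\delta)$. This gives

$$(z_\tau,y_\tau)\in\mathcal G,\qquad\|z-e(X)\|+\|S(y)X\|=O(\delta).$$

Pass to a subsequence with $y\to\bar y$. Then $(\bar X,\bar y)$ satisfies (7), and we use the notation of Step 2. For $\tau\notin J_{\rm c}$, the point $(z_\tau,y_\tau)$ eventually lies on the same piece as its limit. By (17), there is $(X',y')\in\Sigma$ within $O(\delta)$ of $(X,y)$.

For $\tau\in J_{\rm c}$ we have $y'_\tau=\bar y_\tau$, so $y_\tau-\bar y_\tau=O(\delta)$. Put $z'_\tau=z_\tau$ if $y_\tau=\bar y_\tau$, and $z'_\tau=e_\tau(\bar X)$ otherwise. In the second case, $(z_\tau,y_\tau)$ lies on a vertical or curved piece ending at the corner, and $g$ is Lipschitz near that end. In both cases,

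$$(z'_\tau,\bar y_\tau)\in\mathcal G,\qquad z'_\tau-z_\tau=O(\delta).$$

Define $t'_\tau=t_\tau+z'_\tau-e_\tau(\bar X)$ on $J_{\rm c}$, and $t'_\tau=t_\tau$ on the rest of $J$. Then $\pi(X',y')-t'=O(\delta)$. Since $\pi$ is a submersion at $(\bar X,\bar y)$, some $(X'',y'')\in\Sigma$ within $O(\delta)$ of $(X',y')$ satisfies $\pi(X'',y'')=t'$.

For $\tau\in J$, the pair $(e_\tau(X''),y''_\tau)$ lies in $\mathcal G$ by construction. For $\tau\notin J$, it lies on the same horizontal segment as its limit. Thus $X''$ is critical and $\operatorname{dist}(X,\mathcal X)=O(\delta)$, a contradiction. ∎

### A.8 Proposition 5

Let $\phi$ be the $\ell_1$-loss or a loss as in Theorem 3(ii). Keep the notation of Section A.7, and write $\phi''_\tau=\phi''(|e_\tau(\bar X)|)$.

**Step 1: Prescribing residuals.** Suppose that $h$ is supported on $J_{\rm v}\cup J_{\rm c}$ and $Q(h)\bar X=0$. Then $h\in\mathcal T$ by (15), and $\Theta h=0$. So $h=0$ by (16).

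The residuals indexed by $J_{\rm v}\cup J_{\rm c}$ therefore have independent gradients at $\bar X$. These indices include all zero residuals, so $\bar y$ is the only multiplier of $\bar X$. By compactness, multipliers of critical points $X\to\bar X$ tend to $\bar y$.

Independence also gives, for any fixed $V$, a point $Y=X+sV+o(s)$ with

$$e_\tau(Y)=e_\tau(X)+s(\Lambda V)_\tau\qquad(\tau\in J_{\rm v}\cup J_{\rm c}).\tag{18}$$

Here and in Step 2, the $o(\cdot)$ terms refer to $(X,s)\to(\bar X,0)$.

For critical $X$ with multiplier $y$, and any $Y$, we have the identity

$$R(Y)-R(X)=\langle Y-X,S(y)(Y-X)\rangle+\sum_\tau\psi_\tau,\tag{19}$$

where

$$\psi_\tau=\phi(|e_\tau(Y)|)-\phi(|e_\tau(X)|)-y_\tau(e_\tau(Y)-e_\tau(X)).$$

If $X$ and $Y$ are near $\bar X$, then $\psi_\tau=0$ for $\tau\notin J$.

**Step 2: Two unstable cases.** On $\mathcal K^\perp\times\mathbb R^{J_{\rm a}}$, define the nondegenerate quadratic form

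$$\omega(N,d)=\langle N,SN\rangle+\tfrac12\sum_{\tau\in J_{\rm a}}\phi''_\tau d_\tau^2$$

and the subspace $\mathcal W=\{(N,d):\Lambda N-d\in\mathcal T^\perp\}$.

First suppose that $\omega(N,d)<0$ for some $(N,d)\in\mathcal W$. By (15), there is $V\in N+\mathcal K$ with $\Lambda V=d$. Then (18) and (19) give

$$R(Y)-R(X)=s^2\omega(N,d)+o(s^2),$$

so $\bar X$ is unstable.

Next suppose that $\phi''<0$ and $\tau\in J_{\rm c}$. By (17), nearby critical pairs lie in $\Sigma$. They have $y_\tau=\bar y_\tau=\pm1$, which forces $e_\tau(X)=0$. By (15), there is $V\in\mathcal K$ such that $\Lambda V$ is $\bar y_\tau$ times the $\tau$th unit vector. Now (18) and (19) give

$$R(Y)-R(X)=\phi(s)-s+o(s^2)=\tfrac12\phi''(0)s^2+o(s^2).$$

Again $\bar X$ is unstable.

**Step 3: The remaining case.** We may now assume that $\omega\ge0$ on $\mathcal W$, and that either the loss is $\ell_1$ or $J_{\rm c}$ is empty.

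For $h\in\mathcal T$, let $p_h=(S^\dagger Q(h)\bar X,-\Theta h)$. The bilinear form of $\omega$ satisfies

$$\omega\big(p_h,(N,d)\big)=\tfrac12h^\top(\Lambda N-d),\qquad\omega(p_h,p_{h'})=b(h,h').$$

By (16), $\mathcal W$ is the $\omega$-orthogonal complement of a subspace on which $\omega$ is nondegenerate. So $\omega$ is nondegenerate on $\mathcal W$, and hence positive definite there.

Write a point near $\bar X$ as $Y=W+N$, with $W\in\mathcal K$ and $N\in\mathcal K^\perp$. Put $d=e(Y)-e(\bar X)$. By (14), for unit $h\in\mathcal T$,

$$h^\top d=2\langle Q(h)W,N\rangle+\langle N,Q(h)N\rangle=h^\top\Lambda N+o(\|N\|).$$

Since $h$ is supported on $J_{\rm v}\cup J_{\rm a}$, the pair $(N,d_{J_{\rm a}})$ is within $L\|d_{J_{\rm v}}\|+o(\|N\|)$ of $\mathcal W$. Thus, near $\bar X$,

$$\omega(N,d_{J_{\rm a}})\ge c\big(\|N\|^2+\|d_{J_{\rm a}}\|^2\big)-L\|d_{J_{\rm v}}\|^2.$$

Apply (19) with $X=\bar X$. On $J_{\rm v}$ we have $\psi_\tau\ge c|d_\tau|$, because $|\bar y_\tau|<1$. On $J_{\rm a}$ we have $\psi_\tau=\frac12\phi''_\tau d_\tau^2+o(d_\tau^2)$. On $J_{\rm c}$ we have $\psi_\tau\ge0$, by convexity of the $\ell_1$-loss. Summing gives $R(Y)\ge R(\bar X)$ for all $Y$ near $\bar X$. ∎

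### A.9 Theorem 2

Consider any sequence $X_{k+1}=T(X_k)+E_k$ with $E_k\to0$, and put $u_k=U_k-v$. For large $k$, Proposition 4 and (10) give $|u_k|\le Ld_k^2$. By (11),

$$u_k+c|u_k|\le u_{k-1}+L\|E_{k-1}\|^2.$$

The constants depend only on the problem, since the iterates eventually lie in $\Omega$. Take $c<1$ and $q=1/(1+c)$. The positive and negative parts of $u_k$ satisfy

$$u_k^+\le qu_{k-1}^++L\|E_{k-1}\|^2,\qquad u_{k-1}^-\le qu_k^-+L\|E_{k-1}\|^2.$$

Iterate the first inequality back to a fixed index. Iterate the second towards infinity, using $u_k\to0$. This bounds $|u_k|$, and (11) then bounds $d_k^2$:

$$|u_k|+d_k^2=O\Big(q^k+\sum_{i\ge1}q^{|k-i|}\|E_i\|^2\Big).\tag{20}$$

Taking square roots shows that $\sum_k\|E_k\|<\infty$ implies $\sum_k\|X_{k+1}-X_k\|<\infty$. Likewise, geometrically decaying errors give geometrically decaying steps.

**Conclusion (i).** Here $\|E_k\|^2\le2\epsilon_k/\lambda$. The distance bound in (6) and the claims about $\{X_k\}$ follow from (20) and Proposition 4. By (5) at a nearest critical point, and by (4) and (9),

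$$-L\operatorname{dist}(X_{k+1},\mathcal X)^2\le R(X_{k+1})-v\le L\operatorname{dist}(X_k,\mathcal X)^2+\epsilon_k.$$

This completes (6).

**Conclusion (ii).** Almost surely $\sum_k\|E_k\|<\infty$, so the iterates converge. By Propositions 2 and 5, the limit is a local minimizer. Critical points near it have the same value, so they are local minimizers too.

Fix $\theta_1\in(\max\{q,\theta\},1)$. Suppose that $\ell=k_{j+1}-k_j\ge2$, and apply (20) at $k=k_j+\lfloor\ell/2\rfloor$. Every perturbation is at least $\lfloor\ell/2\rfloor$ iterations away from $k$, so

$$\|\tilde X_k\|^2+\sum_{i\ge k}\epsilon_i=O(\theta_1^{\ell/2}).$$

There is no output at time $k$, so the left side exceeds $2^{-2^{j+1}}$. Hence $\ell\le L2^j+O(1)$, where $L$ depends only on $\theta_1$. Summing gives $k_{j+1}\le L2^j$ for large $j$.

By the output test and Proposition 4,

$$\operatorname{dist}(\hat X_j,\mathcal X)\le L\,2^{-2^{j-1}}\le e^{-ck_{j+1}}$$

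for large $j$. This is the claimed rate. ∎

### A.10 Corollary 1

For $r\ge n$, use Proposition 3. Otherwise, suppose that the set $\mathcal M$ of local minimizers with some value $v>\inf F$ is nonempty. Unstable points form an open subset of $\mathcal X$, so $\mathcal M$ is compact by Proposition 5.

Near $\mathcal M$ we have $R\ge v$, and any nearby point of value $v$ belongs to $\mathcal M$. Thus $R>v$ on the boundary of a small compact neighborhood of $\mathcal M$. For every $A'$ close to $A$, the objective with cost matrix $A'$ is still coercive and has a local minimizer inside this neighborhood. Its value is close to $v$, so it does not solve the perturbed problem (1).

By Theorem 1, we can choose $A'$ so that its set $\mathcal Z$ is finite. This contradicts Proposition 3. ∎

### A.11 Proposition 6

**Rank thresholds.** Let $n=r+1$ and $C=\frac14\operatorname{diag}(2,\dots,2,1)$. Let $\bar X$ consist of $I_r$ above a zero row, and put $t=\mathcal Q(\bar X\bar X^\top)$. The measurements are:

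- for (i), the entries $Z_{in}$ with $i\le r$, and $\operatorname{tr}Z$;
- for (ii), the entries $Z_{ij}$ with $i\le j$ other than $Z_{11}$ and $Z_{nn}$, and $Z_{11}+Z_{nn}$.

Assumption 1 holds because $C\succ0$. We have $R(\bar X)=r/2$, while $F(\operatorname{diag}(0,1,\dots,1))=r/2-1/4$.

In both cases $|\operatorname{tr}(XX^\top)-r|\le\|e(X)\|_1$. Near $\bar X$, the measurements $Z_{in}$ give $\|x_n\|^2\le\frac12\|x_n\|\le\|e(X)\|_1$. Therefore

$$R(X)=\|e(X)\|_1+\tfrac12\operatorname{tr}(XX^\top)-\tfrac14\|x_n\|^2\ge\tfrac r2+\tfrac14\|e(X)\|_1.$$

The map $e$ is a submersion at $\bar X$. Let $\mathcal M$ be its zero set near $\bar X$. Then $R=R(\bar X)$ on $\mathcal M$, and locally

$$R(X)\ge R(\bar X)+c\operatorname{dist}(X,\mathcal M).$$

In case (ii), $XX^\top$ is constant on $\mathcal M$, so both properties survive small changes of $A$.

Apply (5) with $Y$ a nearest point of $\mathcal M$. For $X$ near $\bar X$,

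$$\operatorname{dist}(T(X),\mathcal M)+\|D(X)\|^2\le L\operatorname{dist}(X,\mathcal M)^2.$$

In a small ball around $\bar X$, each MM step thus at least halves the distance to $\mathcal M$, and its length is at most a constant times that distance. Starting from $\bar X$, the path length up to and including any first exit from the ball is at most $L\sum_j2^{-j}\|G_j\|$. With positive probability, this is smaller than the radius. The run then stays in the ball, and $R(X_k)\to R(\bar X)$.

**Exceptional observations.** Take $n=3$, $r=1$, $\lambda=1$, $\gamma A=\operatorname{diag}(0,0,-1)$ and

$$R(x)=|x_1^2-1|+|2x_1x_2-x_3^2|+\tfrac12(x_1^2+x_2^2).$$

This function is coercive, and its global minimizers are $(\pm1,0,0)$. Here $B=\operatorname{diag}(\frac52,\frac32,\frac32)$.

Start with $x_3\ne0$, at a value below every nonoptimal critical value. Exact steps do not increase $R$, so by Proposition 1 the iterates approach a global minimizer. The second row of (8) then gives $y_2\to0$. The third row shows that each step multiplies $x_3$ by $1+\frac23y_2$. This factor is positive and tends to $1$, so the convergence is not linear. ∎

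### A.12 Theorem 3

Sections A.2–A.7 and the proof of Theorem 2(i) were carried out under Assumptions 3 and 4. This gives the first assertion, and Section A.6 gives (i). Section A.8 covers the losses in (ii), so the proof of Theorem 2(ii) applies to them unchanged. ∎
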